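# Value-Improved Policy Iteration in Discounted MDPs: An Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-improved actor critic algorithms let the critic evaluate a greedier policy than the one the actor holds. Oren et al. proved that, on finite horizon MDPs, the underlying Dynamic Programming scheme converges for every choice of the value-improvement operator. We determine when this guarantee extends to discounted MDPs. For a class of actors that includes projected, natural and softmax policy gradient steps, it extends if and only if two conditions hold. The critic must take one Bellman update per actor update, and the actor must be *cumulative*: on any sequence of critics, it scores at least as well in total as its starting policy. Under these conditions we prove explicit error bounds. They give last-iterate convergence for actors defined on all policies and for the natural gradient, and convergence on average for the remaining actors. If either condition fails, we construct a finite MDP on which the critic cycles forever.

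## 1 Introduction

An actor critic (AC) algorithm alternates between improving a policy and estimating its value. Oren et al. (2024) proposed using two improvement operators in this loop. The first, $\mathcal I_1$, updates the actor. The second, $\mathcal I_2$, produces a temporary policy that the critic evaluates with $k$ Bellman updates. Their main theorem states that the resulting algorithm, Value-Improved Generalized Optimistic Policy Iteration (VI-GOPI), converges whenever $\mathcal I_1$ satisfies a sufficiency condition. Its appeal is that $\mathcal I_2$ can be any improvement operator, so the two operators can be designed independently.

That theorem is proved by induction from the terminal states, and its later refinements (Oren et al., 2025; 2026) also assume a finite horizon. In discounted MDPs, convergence is known for mirror descent and no-regret actors when the critic evaluates the actor's own policy (Geist et al., 2019; Kash et al., 2020; Liu et al., 2025). These results do not say which actors tolerate an arbitrary $\mathcal I_2$.

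We answer this question with a condition that is both necessary and sufficient within a class of actors we call *regular*. An improvement operator must do no worse than its input policy on one critic. A *cumulative* operator must do no worse than its input policy, in total, on every sequence of critics. We prove that a regular actor converges on all discounted MDPs, for all $\mathcal I_2$, exactly when it is cumulative and $k=1$.

The positive direction gives an error bound that is independent of $\mathcal I_2$ and of the number of states. The negative direction is the main technical contribution. It turns a single violation of the cumulative inequality, however small, into a finite MDP with a permanent oscillation. The criterion separates familiar methods: natural and projected gradient actors satisfy it, while softmax gradient and clipped gradient actors do not. We also show that one extra maximum in the critic update restores convergence for cumulative actors at every $k$.

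## 2 Background

We consider MDPs with a finite state space $\mathcal S$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, mean rewards $\mathcal R\in\mathbb R^{|\mathcal S||\mathcal A|}$, a transition matrix $\mathcal P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ and a discount $\gamma\in(0,1)$. The simplex over $\mathcal A$ is $\Delta$, its vertices are the unit vectors $e_a$, and $\Pi=\Delta^{\mathcal S}$ is the set of policies.

### 2.1 Dynamic Programming

For a policy $\pi$ and a critic $q\in\mathbb R^{|\mathcal S||\mathcal A|}$, the vector $\pi\cdot q$ has entries $\pi(s)\cdot q(s)$. The Bellman operator is $\mathcal T^\pi q=\mathcal R+\gamma\mathcal P(\pi\cdot q)$. The optimal values are $q^*$ and $v^*=\max_a q^*$. Inequalities between vectors are entrywise, and $\|\cdot\|$ is the infinity norm. A distribution $p\in\Delta$ is *greedy* for $x\in\mathbb R^{\mathcal A}$ if $p\cdot x=\max_a x(a)$.

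**Definition 1** (APIO and SAPIO; Oren et al., 2024). *A map $\mathcal I$ from policy-critic pairs to policies is an approximate policy improvement operator (APIO) if $\mathcal I(\pi,q)\cdot q\ge\pi\cdot q$ for all $\pi,q$, and $V^{\mathcal I(\pi,Q^\pi)}\ge V^\pi$ with strict inequality at some state unless $\pi$ is optimal. It is sufficient (a SAPIO) if, in addition, $q^m\to q$ and $\pi^{m+1}=\mathcal I(\pi^m,q^m)$ imply $\pi^m\cdot q^m\to\max_a q$.*

By the Policy Improvement Theorem (Sutton & Barto, 2018), $\mathcal I$ is an APIO if the first inequality always holds and is strict at every state where $\pi(s)$ is not greedy for $q(s)$.

### 2.2 Value Improvement

Given $q^0$, $\pi^0$ and $k\ge1$, VI-GOPI iterates

$$\pi^{m+1}=\mathcal I_1(\pi^m,q^m),\qquad \mu^m=\mathcal I_2(\pi^{m+1},q^m),\qquad q^{m+1}=(\mathcal T^{\mu^m})^kq^m. \tag{1}$$

We measure its progress by

$$\mathrm{err}_m=\|q^m-q^*\|+\|\pi^m\cdot q^m-v^*\|.$$

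Theorem 2 of Oren et al. (2024) states that $\mathrm{err}_m\to0$ on every finite horizon MDP, for every SAPIO $\mathcal I_1$, APIO $\mathcal I_2$, $k\geq1$ and initialization.

## 3 Dynamic Programming with Cumulative Improvement Operators

We study operators $\mathcal I_1$ that apply one rule at every state. Let $D$ be either $\Delta$ or its relative interior. The first choice is the setting of Definition 1, and the second accommodates softmax policies.

**Definition 2** (Actor). *An actor is a map $f:D\times\mathbb R^{\mathcal A}\to D$ such that, for all $p\in D$, $x\in\mathbb R^{\mathcal A}$ and $c\in\mathbb R$,*

$$f(p,x)\cdot x\ge p\cdot x,\qquad f(p,x+c\mathbf 1)=f(p,x),\qquad f(p,0)=p.$$

*It defines the operator $\mathcal I_1(\pi,q)(s)=f(\pi(s),q(s))$.*

A *run* of $f$ is a finite sequence of updates $p_{i+1}=f(p_i,x_i)$, $0\le i<n$. It is *closed* if $p_n=p_0$. Its *regret* against $u\in\Delta$ is

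$$\mathrm{Reg}_u=\sum_{i=0}^{n-1}(u-p_{i+1})\cdot x_i .$$

As in (1), the actor is scored after it has seen $x_i$.

**Definition 3** (Cumulative Actor). *An actor is cumulative if every run satisfies*

$$\sum_{i=0}^{n-1}p_{i+1}\cdot x_i\ \ge\ \sum_{i=0}^{n-1}p_0\cdot x_i, \tag{2}$$

*that is, $\mathrm{Reg}_{p_0}\le0$.*

For $n=1$, (2) is the usual improvement inequality. For larger $n$ it constrains the actor on critics that do not converge, about which sufficiency says nothing. Such critics matter in discounted MDPs, because the value of a state can feed back into its own action values.

Our first result converts a regret bound into an error bound. We state it for the *gated* critic update

$$q^{m+1}=\max\big\{\mathcal T^{\mu^m}q^m,\ (\mathcal T^{\mu^m})^kq^m\big\}, \tag{3}$$

where the maximum is entrywise. For $k=1$ this is exactly the update in (1). The use of a one-step target as a floor for a multi-step target is due to Wang et al. (2024).

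**Theorem 1** (Error Bound under Arbitrary Value Improvement). *Let $\pi^m,\mu^m$ be policies and $q^m$ critics that satisfy (3) and $\mu^m\cdot q^m\ge\pi^{m+1}\cdot q^m$ for all $m$. Let $u\in\Pi$, $M\ge1$ and $C\ge0$ satisfy $\sum_{m<M}(u-\pi^{m+1})\cdot q^m\le C$ at every state, and put $\sigma=\|v^*-u\cdot q^*\|$. Then*

$$\max\left\{\Big\|\sum_{m=0}^{M-1}|q^m-q^*|\Big\|,\ \Big\|\sum_{m=1}^{M}(v^*-\pi^m\cdot q^*)\Big\|\right\}\le\frac{3\|q^0-q^*\|+C+M\sigma}{1-\gamma}.$$

When $u$ is optimal and $C$ does not depend on $M$, the errors are summable, so the last iterate converges. The policies $\mu^m$ may depend on the whole history. The proof shows that overestimation decays geometrically and bounds the total underestimation by the regret. It is given in Appendix A.1.

## 4 An Exact Criterion for Value-Improved Policy Iteration

For the converse we need an actor that can be moved around its domain and does not always become greedy at once.

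**Definition 4** (Regular Actor). *An actor is regular if it is:*

1. *Steerable: for any distinct $p,u\in D$ there is a run with $p_i=p+t_i(u-p)$, where $0=t_0<\dots<t_n=1$.*
2. *Gradual: for some $p$ and $x$, the distribution $f(f(p,x),x)$ is not greedy for $x$.*

Steerability holds, with $n=1$, whenever each map $f(p,\cdot)$ is onto $D$. Every actor on the interior of $\Delta$ is gradual. We assume no continuity and no particular form of the update.

**Theorem 2** (Convergence of VI-GOPI in Discounted MDPs). *Let $f$ be a regular actor and $k\ge1$. The following are equivalent.*

- *(a) For every discounted MDP with action space $\mathcal A$, every APIO $\mathcal I_2$, every $q^0$ and every $\pi^0\in D^{\mathcal S}$, the iterates (1) satisfy $\frac1M\sum_{m<M}\mathrm{err}_m\to0$.*
- *(b) $k=1$ and $f$ is cumulative.*
- *(c) $k=1$ and, for all $u,p\in D$, the supremum $C(u,p)$ of $\mathrm{Reg}_u$ over runs that start at $p$ is finite.*

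*If $D=\Delta$, the equivalence also holds with the conclusion of (a) replaced by $\mathrm{err}_m\to0$, or by $\sum_m\mathrm{err}_m<\infty$.*

*If the conditions fail, there is $\gamma_0<1$ such that for every $\gamma\in[\gamma_0,1)$ some finite MDP, APIO $\mathcal I_2$ and initialization make the sequence $q^m$ periodic and never equal to $q^*$.*

Convergence follows from Theorem 1 and steerability (Appendix A.2). To prove failure, we regard a state as a device that turns periodic action values into a periodic state value. Suppose that, in every direction of the space of mean-zero periodic signals, some such device has an output that lies further out than all its inputs. Then finitely many devices can be wired into an MDP that regenerates its own signals despite discounting (Appendix A.3). For $k=1$ we build the devices from a violation of (2) (Appendix A.4). For $k\ge2$ we use the intermediate Bellman updates, which the actor never sees (Appendix A.5).

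## 5 Consequences for Actor Critic Algorithms

We apply the criterion to four actors with step size $\eta>0$. Write $\mathrm{sp}(x)=\max_a x(a)-\min_a x(a)$.

| Actor | Update $f(p,x)$ | Domain $D$ | Cumulative |
|---|---|---|---|
| Projected gradient | $\mathrm{Proj}_\Delta(p+\eta x)$ | $\Delta$ | yes |
| Natural gradient | $\propto p(a)e^{\eta x(a)}$ | interior | yes |
| Softmax gradient | $\propto p(a)e^{\eta p(a)(x(a)-p\cdot x)}$ | interior | no |
| Clipped gradient, $\eta<2$ | $\mathrm{Proj}_\Delta\big(p+\eta x/\max\{1,\mathrm{sp}(x)\}\big)$ | $\Delta$ | no |

All four are regular. Appendix A.6 verifies the table and proves the following two corollaries.

**Corollary 1** (Convergence Rates). *Use the projected or natural gradient actor with any APIO $\mathcal I_2$, either in (1) with $k=1$ or with the gated update (3) and any $k$. Then Theorem 1 holds for all $M$ with $\sigma=0$, and:*

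- *For the projected gradient, $C=1/\eta$, the policy $\pi^m$ is optimal for all large $m$, and $\mathrm{err}_m=O(\gamma^m)$.*
- *For the natural gradient, $C=\eta^{-1}\log(1/\min_{s,a}\pi^0(s,a))$ and $\mathrm{err}_m=O(m\max\{\gamma,e^{-\eta\xi}\}^m)$.*

*Here $\xi$ is the smallest positive value of $v^*(s)-q^*(s,a)$, or $\infty$ if there is none. The constants in $O(\cdot)$ depend on the instance.*

**Corollary 2** (Sufficiency Does Not Carry Over). *The projected and clipped gradient actors are SAPIOs. Nevertheless, (1) can cycle on a discounted MDP with the clipped actor for every $k\ge1$, and with the projected actor for every $k\ge2$.*

The finite horizon assumption therefore cannot simply be deleted from the theorem of Oren et al. (2024), for any $k$.

### 5.1 Limitations

(i) Our analysis is tabular and uses exact, synchronous Bellman updates. (ii) The counterexamples use a discount close to one, with an operator $\mathcal I_2$ and an initialization built for the purpose. They rule out a guarantee for all $\mathcal I_2$, but a particular operator may still converge. (iii) For a general cumulative actor on the interior of $\Delta$, we prove only convergence on average. (iv) Theorem 2 does not cover irregular actors such as $\arg\max$. It also does not replace the finite horizon theorem, which allows every SAPIO.

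## 6 Related Work

**Value Improvement & Convergence** The closest work is Oren et al. (2024), whose algorithm and notation we use. Its conference version (Oren et al., 2025) gives one necessary condition and two sufficient conditions in finite horizon MDPs, and shows that the necessary one does not suffice. Oren et al. (2026) treat an uncertainty-aware operator under vanishing noise, again with a finite horizon. We are not aware of an earlier condition that is both necessary and sufficient. Williams & Baird (1993) showed that optimistic policy iteration can cycle under asynchronous updates. Our cycles occur with synchronous updates.

**No-Regret and Mirror Descent Actors** Placing a regret minimizer at each state goes back to Even-Dar et al. (2009). Kash et al. (2020) combine it with one-step Bellman updates and prove that the averaged critic converges under a two-sided regret condition. Geist et al. (2019) bound the average loss of mirror descent modified policy iteration. Theorem 1 adapts the summation argument of this literature to an arbitrary evaluated policy.

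When the critic evaluates the actor itself, Liu et al. (2025) prove a dimension-free $O(1/M)$ last-iterate rate for mirror descent, and finite termination for the projected actor. Chen et al. (2026) prove linear rates for a regularized version. Liu et al. note that their rate extends to every $k$. Theorem 2 shows that this extension fails under arbitrary value improvement.

**Connections to Other Techniques** Inequality (2) is a form of passivity, whose relation to bounded regret is studied by Cheung & Piliouras (2021) and Abdelraouf et al. (2025). The geometric step in Appendix A.3, in which a ball regenerates itself once each direction can be handled separately, follows an idea from repeated games (Blackwell, 1956; Fudenberg et al., 1994). Our contribution there is to realize it with policy improvement operators, and to show that any violation of (2) supplies all directions.

## 7 Conclusions

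We characterized the regular actors for which VI-GOPI converges on all discounted MDPs under every value-improvement operator. The actor must satisfy the improvement inequality cumulatively, and it must be updated after each Bellman update. Projected and natural gradient actors meet the first requirement and converge geometrically. A gated critic update removes the second requirement. With these choices, the value-improvement operator can be designed independently of the actor, as it can in the finite horizon.

## A Proofs

### A.1 Proof for Theorem 1

Let $\beta=\|q^0-q^*\|$. Every Bellman operator is monotone and satisfies $\mathcal T^\mu(q^*+c)\le q^*+\gamma c$ for constants $c\geq0$. By induction, $q^m\le q^*+\gamma^m\beta$. The following vectors are therefore nonnegative:

$$h^m=q^*+\gamma^m\beta-q^m,\qquad \Gamma^m=v^*-\pi^m\cdot q^*,\qquad \ell^m=\Gamma^{m+1}+\pi^{m+1}\cdot h^m .$$

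Note that $\ell^m=v^*+\gamma^m\beta-\pi^{m+1}\cdot q^m$. Since $q^{m+1}\ge\mathcal T^{\mu^m}q^m\ge\mathcal T^{\pi^{m+1}}q^m$ and $q^*=\mathcal R+\gamma\mathcal Pv^*$, we have

$$h^{m+1}\le\gamma\mathcal P\ell^m. \tag{4}$$

Put $H=\|\sum_{m<M}h^m\|$ and $\Lambda=\|\sum_{m<M}\ell^m\|$. Summing (4) and using $\|h^0\|\le2\beta$ gives $H\le2\beta+\gamma\Lambda$. Summing the identity

$$\ell^m=(v^*-u\cdot q^*)+u\cdot h^m+(u-\pi^{m+1})\cdot q^m$$

gives $\Lambda\le M\sigma+H+C$. Together these inequalities imply

$$\max\{H,\Lambda\}\le\frac{2\beta+C+M\sigma}{1-\gamma}.$$

The theorem follows from $|q^m-q^*|\le h^m+\gamma^m\beta$ and $0\le\Gamma^{m+1}\le\ell^m$. ∎

### A.2 Proof for Theorem 2: Convergence

**(b) implies (c).** Fix $u,p\in D$ and a run from $u$ to $p$, which is empty if $u=p$. Let $R$ be its regret against $u$. Appending any run that starts at $p$ gives a run that starts at $u$, whose regret against $u$ is at most $0$. Hence $C(u,p)\le-R$.

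**(c) implies (a).** At each state $s$, the policies $\pi^m(s)$ form a run with inputs $q^m(s)$. For any $u\in D^{\mathcal S}$, Theorem 1 therefore applies for all $M$ with $C=\max_sC(u(s),\pi^0(s))$. Moreover,

$$\mathrm{err}_m\le2\|q^m-q^*\|+\|\Gamma^m\|. \tag{5}$$

Bounding each norm by the sum of the absolute entries gives

$$\limsup_{M\to\infty}\frac1M\sum_{m<M}\mathrm{err}_m\le\frac{3|\mathcal S||\mathcal A|\,\sigma}{1-\gamma}.$$

Since $D$ is dense in $\Delta$, we can make $\sigma$ arbitrarily small. If $D=\Delta$, we can take $\sigma=0$, which gives $\sum_m\mathrm{err}_m<\infty$.

It remains to construct the periodic example when (b) fails. In that example $\mathrm{err}_m$ is bounded away from zero, so every version of (a) fails.

### A.3 Proof for Theorem 2: Constructing a Cycle

**Loops.** A *letter* is a pair $(x,\mu)\in\mathbb R^{\mathcal A}\times\Delta$. It records the action values and the evaluated policy at one state. A finite nonempty sequence of letters is a *loop* if, for its periodic extension $(x_m,\mu_m)_{m\ge0}$, there is a *witness* $p_0\in D$ such that the iterates $p_{m+1}=f(p_m,x_m)$ satisfy

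$$\mu_m\cdot x_m\ge p_{m+1}\cdot x_m\qquad\text{for all }m\ge0 .$$

We use four facts, each immediate from the definitions.

- A closed run gives a loop, with $\mu_i=p_{i+1}$.
- A sequence in which every $\mu_i$ is greedy for $x_i$ is a loop.
- Rotating a loop, or replacing some $\mu_i$ by a greedy distribution, gives a loop.
- Inserting an *idle* letter $(0,\mu)$ anywhere, with any $\mu$, gives a loop, because $f(p,0)=p$.

**Patterns.** Fix $N\ge2$ and $L=Nk$, and call the elements of $\mathbb Z_L$ *slots*. Each slot stands for one Bellman update. An *offset* $\rho\in\{0,\dots,k-1\}$ divides the slots into $N$ *blocks* $\{\rho+jk,\dots,\rho+jk+k-1\}$. The first slot of a block is its *head*.

A *pattern* consists of an offset and letters $(x_\tau,\mu_\tau)_{\tau\in\mathbb Z_L}$ such that $\mu_\tau$ is constant on each block and the letters at the heads form a loop. For each action $b$ define $d^b\in\mathbb R^L$ by

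$$d^b_\tau=\mu_\tau\cdot x_\tau-x_\tau(b).$$

Let $E=\{\nu\in\mathbb R^L:\sum_\tau\nu_\tau=0\}$, and write $|\cdot|_2$ for the Euclidean norm. A pattern *serves* $\nu\in E$ if $\langle\nu,d^b\rangle>0$ for every action $b$.

**Lemma 1.** *Suppose that, for some $N\ge2$, every nonzero $\nu\in E$ is served by a pattern. Then there is $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, some finite MDP, APIO $\mathcal I_2$ and initialization make the critic in (1) periodic and never equal to $q^*$.*

*Proof.* **Step 1: Finitely many patterns.** Each pattern serves an open set. By compactness, there are finitely many patterns and a $\delta>0$ such that, for each unit vector $\nu\in E$, one of them has $\min_b\langle\nu,d^b\rangle\ge2\delta$.

On each block of each of these patterns, replace $\mu$ by $(1-\varepsilon)\mu+\varepsilon e_a$, where $a$ maximizes the vector $x$ at the head. For small $\varepsilon>0$ the bound above still holds with $\delta$ in place of $2\delta$. Along each loop of heads, started from its witness, we now have

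$$\mu_m\cdot x_m\ge(1-\varepsilon)\,p_{m+1}\cdot x_m+\varepsilon\max_ax_m(a). \tag{6}$$

Let $B$ bound $|d^b|_2$ over all the modified patterns and all $b$. Then $B\ge\delta$.

**Step 2: A set of signals that regenerates itself.** Put $K=2B^2/\delta\ge2B$ and $K'=\sqrt{K^2-B^2}\geq\sqrt3B$, and fix $K''\in(K',K)$. Choose a finite subset $Y$ of the sphere of radius $K$ in $E$ whose convex hull contains the ball of radius $K''$ in $E$. Any sufficiently fine net has this property. Define $\gamma_0$ by $\gamma_0^k=K'/K''$, which lies in $(1/2,1)$, and fix $\gamma\in[\gamma_0,1)$.

Assign to each $y\in Y$ one of the patterns with $\langle y,d^b\rangle\ge K\delta$ for all $b$. Below, $\rho$, $x$, $\mu$ and $d^b$ refer to the pattern assigned to $y$. Write $d^b=\bar d^b+c^b\mathbf 1$ with $\bar d^b\in E$. Since $1/2\le\gamma^\rho\le1$,

$$|y-\gamma^\rho\bar d^b|_2^2\le K^2-K\delta+B^2=K'^2 .$$

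Cyclic shifts preserve $E$ and the Euclidean norm. The vector $z^{y,b}$ with entries

$$z^{y,b}_\tau=\gamma^{-\rho-1}\big(y-\gamma^\rho\bar d^b\big)_{\tau+\rho+1}$$

therefore lies in $E$ and has norm at most $\gamma^{-k}K'\le K''$. Hence $z^{y,b}=\sum_{y'\in Y}\alpha_{y,b}(y')\,y'$ for some probability distribution $\alpha_{y,b}$ on $Y$.

**Step 3: The MDP.** The states are the pairs $(y,i)$ with $y\in Y$ and $0\le i\le\rho$. If $i<\rho$, every action has reward $0$ and leads to $(y,i+1)$. At $(y,\rho)$, action $b$ has reward $-c^b$ and leads to $(y',0)$ with probability $\alpha_{y,b}(y')$. For $\tau\in\mathbb Z_L$ define

$$\hat q_\tau((y,i),b)=\begin{cases}\gamma^{-i}y_{\tau+i},&i<\rho,\\[2pt] \gamma^{-\rho}y_{\tau+\rho}-d^b_{\tau+\rho},&i=\rho.\end{cases}$$

Let the policy $\hat\mu_\tau$ equal $\mu_{\tau+\rho}$ at $(y,\rho)$ and be uniform at the other states. It is constant for $mk\le\tau<(m+1)k$. Since $\sum_b\mu_\tau(b)d^b_\tau=0$, every state satisfies $(\hat\mu_\tau\cdot\hat q_\tau)(y,i)=\gamma^{-i}y_{\tau+i}$. We claim that

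$$\mathcal T^{\hat\mu_\tau}\hat q_\tau=\hat q_{\tau+1}. \tag{7}$$

For $i<\rho$, both sides equal $\gamma^{-i}y_{\tau+i+1}$. For $i=\rho$, the left side is

$$-c^b+\gamma z^{y,b}_\tau=\gamma^{-\rho}y_{\tau+\rho+1}-d^b_{\tau+\rho+1},$$

which equals the right side.

**Step 4: The critics are distinct and suboptimal.** Let $\tau\ne\tau'$ be slots. The convex hull of $Y$ contains the vector with entry $K''/\sqrt2$ at $\tau$, entry $-K''/\sqrt2$ at $\tau'$ and zeros elsewhere. So some $y\in Y$ has $y_\tau-y_{\tau'}\ge\sqrt2K''>2B$. Every entry of $d^b$ is at most $B$ in absolute value, and thus

$$\hat q_\tau((y,0),b)>\hat q_{\tau'}((y,0),b). \tag{8}$$

In particular, the $L$ critics are distinct. By (7), $\|(\hat q_{\tau+1}-q^*)^+\|\le\gamma\|(\hat q_\tau-q^*)^+\|$, so periodicity forces $\hat q_\tau\le q^*$ for all $\tau$. Now (8) shows that $\hat q_{\tau'}\ne q^*$ for every $\tau'$.

**Step 5: The operator.** Set $\mathcal I_2(\pi,q)(s)=\hat\mu_{mk}(s)$ if $q=\hat q_{mk}$ for some $m$ and

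$$\hat\mu_{mk}(s)\cdot q(s)\ge(1-\varepsilon)\,\pi(s)\cdot q(s)+\varepsilon\max_aq(s,a). \tag{9}$$

In all other cases let $\mathcal I_2(\pi,q)(s)$ be greedy for $q(s)$. This is well defined by Step 4. The operator never lowers $\pi(s)\cdot q(s)$, and it raises it whenever $\pi(s)$ is not greedy. It is therefore an APIO.

Take $q^0=\hat q_0$. At $(y,\rho)$, let $\pi^0$ be the witness for the loop of heads read from slot $\rho$. Elsewhere let $\pi^0$ be uniform. We show by induction that $q^m=\hat q_{mk}$.

Suppose this holds up to iteration $m$. At $(y,\rho)$, the vector $q^j(s)$ differs from $x_{\rho+jk}$ by a constant for each $j\le m$. The actor thus follows the trajectory of the witness, and (6) gives (9) for $\pi=\pi^{m+1}$. At the other states all actions tie, so (9) is an equality. Hence $\mu^m=\hat\mu_{mk}$, and $k$ applications of (7) give $q^{m+1}=\hat q_{(m+1)k}$. ∎

Regularity supplies the loops from which we will build the patterns.

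**Lemma 2.** *Let $f$ be regular.*

1. *There are $g>0$ and a loop that begins with two letters $(x,\mu'),(x,\mu'')$, where both $\mu'\cdot x$ and $\mu''\cdot x$ are at most $\max_ax(a)-g$.*
2. *If $f$ is not cumulative, there are an action $a$ and a loop $(e_a,e_a),(x_1,\mu_1),\dots,(x_n,\mu_n)$ with $r:=\sum_{i=1}^n\big(x_i(a)-\mu_i\cdot x_i\big)>0$.*

*Proof.* For part 1, take $p$ and $x$ from the definition of a gradual actor. Put $\mu'=f(p,x)$ and $\mu''=f(\mu',x)$. Then $\mu'\cdot x\le\mu''\cdot x<\max_ax(a)$. Steering from $\mu''$ back to $p$ closes the run.

For part 2, take a run that starts at some $u\in D$ and has $\mathrm{Reg}_u>0$. If it is not closed, steer it back to $u$ along a segment. At each steering step, $u-p_{i+1}$ is a nonnegative multiple of $p_{i+1}-p_i$, and $(p_{i+1}-p_i)\cdot x_i\ge0$. These steps add nonnegative regret, so we obtain a closed run with $\mathrm{Reg}_u>0$. Since $\mathrm{Reg}_u=\sum_au(a)\mathrm{Reg}_{e_a}$, it has $\mathrm{Reg}_{e_a}>0$ for some $a$.

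Now start at $u$, apply the input $e_a$, steer back to $u$, and append copies of this closed run. With enough copies, the steps after the first have positive total regret against $e_a$. In the resulting loop, replace the distribution in the first letter by the greedy distribution $e_a$. ∎

### A.4 Proof for Theorem 2: Failure for $k=1$

Let $f$ be regular and not cumulative. We verify the hypothesis of Lemma 1. For $k=1$, a pattern is simply a loop of length $N$.

Pad the two loops of Lemma 2 with idle letters so that, for a common $n\geq1$, the first has $n+2$ letters and the second has $n+1$. Let $W\ge1$ bound $|x(b)-\mu\cdot x|$ over all their letters and all $b$. Define

$$\kappa=\frac r{2nW}\in(0,\tfrac12],\qquad\theta=\frac\kappa{2nW}.$$

Choose $N$ so large that $(N-2)/2\ge n$ and $2nW/(N-2)<\theta g$. Fix a nonzero $\nu\in E$. It has at least one positive entry. In each pattern below, slots that are not mentioned hold idle letters.

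**Case 1: $\nu$ has two positive entries $\nu_t,\nu_{t'}$.** Take actions $a\ne a'$. Place $(e_a,e_a)$ at $t$ and $(e_{a'},e_{a'})$ at $t'$. All letters are greedy, so this is a loop. For every $b$,

$$\langle\nu,d^b\rangle=\nu_t\mathbf 1[b\ne a]+\nu_{t'}\mathbf 1[b\ne a']>0 .$$

In the remaining cases $\nu$ has exactly one positive entry. After rotating and rescaling, $\nu_0=1$ and $\nu_j=-\lambda_j$ for $1\le j<N$, where $\lambda$ is a probability vector.

**Case 2: $\lambda_j<\theta$ for all $j$.** The intervals $((1-\kappa)\omega,\omega]$ with $\omega=(1-\kappa)^i\theta$, $i\ge0$, cover all positive weights. One of them contains the weights of at least $n$ slots, since otherwise

$$1=\sum_j\lambda_j\le\frac{n\theta}{\kappa}=\frac1{2W}<1 .$$

Fix such an $\omega$ and such slots $t_1<\dots<t_n$. Use the second loop of Lemma 2, with $(e_a,e_a)$ at slot $0$ and $(x_i,\mu_i)$ at slot $t_i$. Then

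$$\langle\nu,d^b\rangle=\mathbf 1[b\ne a]+\sum_{i=1}^n\lambda_{t_i}\big(x_i(b)-\mu_i\cdot x_i\big).$$

For $b\ne a$ this is at least $1-n\theta W>0$. For $b=a$ it is at least $\omega r-\kappa\omega nW=\omega r/2>0$.

**Case 3: $\lambda_t\ge\theta$ for some $t$.** One of the arcs $\{1,\dots,t-1\}$ and $\{t+1,\dots,N-1\}$ has at least $(N-2)/2$ slots. Its $n$ lightest slots have total weight at most $2n/(N-2)$. Place the last $n$ letters of the first loop of Lemma 2 in these slots, in order.

Place the first two letters of that loop at slots $0$ and $t$, in the order that preserves the cyclic order of the loop. This is possible because the other $n$ letters lie in a single arc. Finally, replace the distribution at slot $0$ by a greedy one. Both slots $0$ and $t$ carry the same vector $x$. Writing $x^+=\max_ax(a)$, we obtain for every $b$

$$\langle\nu,d^b\rangle\ge\big(x^+-x(b)\big)+\lambda_t\big(x(b)-x^++g\big)-\frac{2nW}{N-2}\ge\theta g-\frac{2nW}{N-2}>0,$$

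where we used $\theta\le\lambda_t\le1$.

Every nonzero $\nu\in E$ is served, so Lemma 1 applies. ∎

### A.5 Proof for Theorem 2: Failure for $k\ge2$

Let $f$ be any regular actor. Take the first loop of Lemma 2, let $a^+$ maximize its first input $x$, and insert the idle letter $(0,e_{a^+})$ at the front. Let $N\ge3$ be the length of the resulting loop

$$(0,e_{a^+}),\ (x,\mu'),\ \dots \tag{10}$$

Fix a nonzero $\nu\in E$. Given an offset, call a slot *active* if it is a head with $\nu_\tau>0$, or if it is not a head and $\nu_\tau\ne0$.

**Case 1: For some offset, two different blocks contain active slots $t,t'$.** Take actions $a\ne a'$. Set $\mu=e_a$ on the block of $t$, $\mu=e_{a'}$ on the block of $t'$, and $\mu$ uniform on the other blocks. Set $x_t=\mathrm{sign}(\nu_t)e_a$, $x_{t'}=\mathrm{sign}(\nu_{t'})e_{a'}$, and $x_\tau=0$ elsewhere. Every head letter is greedy, so this is a pattern. For every $b$,

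$$\langle\nu,d^b\rangle=|\nu_t|\mathbf 1[b\ne a]+|\nu_{t'}|\mathbf 1[b\ne a']>0 .$$

**Case 2: For every offset, the active slots lie in a single block.** Choose $t$ with $\nu_t>0$. This slot is active for every offset.

First use the offset that makes $t$ a head. It shows that, outside $\{t,\dots,t+k-1\}$, the vector $\nu$ can be nonzero only at slots of the form $t+jk$. Next use the offset that makes $t-1$ a head. Since $k\ge2$, the slots $t+jk$ are now non-heads in different blocks, so $\nu$ vanishes at all of them except $t$. Hence $\nu$ is supported in $\{t,\dots,t+k-1\}$.

Let $t'$ be the last slot of this window with $\nu_{t'}\ne0$. The entries of $\nu$ sum to zero, so $t'\ne t$. Use the offset that makes $t'$ a head. All other slots in the support of $\nu$, including $t$, are non-heads of the preceding block. Since $t$ is active, $t'$ is not, and therefore $\nu_{t'}<0$.

Place the loop (10) on the heads so that $(x,\mu')$ is at $t'$. The preceding block then has $\mu=e_{a^+}$. Set $x_t=(|\nu_{t'}|/\nu_t)\,x$, and set $x_\tau=0$ at every other non-head. Only $t$ and $t'$ contribute to the inner product, and for every $b$,

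$$\langle\nu,d^b\rangle=|\nu_{t'}|\big(x(a^+)-x(b)\big)-|\nu_{t'}|\big(\mu'\cdot x-x(b)\big)\ge|\nu_{t'}|\,g>0 .$$

Every nonzero $\nu\in E$ is served, so Lemma 1 applies. This completes the proof of Theorem 2. ∎

### A.6 Proofs for Section 5

All four rules are unchanged by adding a constant to $x$, and all fix $p$ when $x=0$. All are gradual, because two updates from an interior $p$ with a small nonconstant $x$ stay in the interior. We check the remaining properties separately.

**Projected and natural gradient.** These rules maximize $\eta\,p'\cdot x-\mathcal B(p',p)$ over $p'\in\Delta$, where $\mathcal B(p',p)$ is $\frac12|p'-p|_2^2$ or $\mathrm{KL}(p'\|p)$, respectively. For the maximizer $p'$ and any $u\in\Delta$, the three-point inequality (Chen & Teboulle, 1993) states

$$\eta\,(u-p')\cdot x\le\mathcal B(u,p)-\mathcal B(u,p')-\mathcal B(p',p). \tag{11}$$

Taking $u=p$ gives the improvement inequality. Summing (11) along a run gives

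$$\mathrm{Reg}_u\le\mathcal B(u,p_0)/\eta\qquad\text{for all }u\in\Delta, \tag{12}$$

so both actors are cumulative. The inputs $(u-p)/\eta$ and $\eta^{-1}\log(u/p)$, respectively, steer $p$ to any $u\in D$ in one step.

**Softmax gradient.** Put $w(a)=p(a)(x(a)-p\cdot x)$, so that $\sum_aw(a)=0$. The improvement $(f(p,x)-p)\cdot x$ is a positive multiple of $\sum_aw(a)e^{\eta w(a)}$. This sum is nonnegative because $te^{\eta t}\ge t$ for all real $t$.

To steer $p$ to $u$, take $x(a)=(\log(u(a)/p(a))-c)/(\eta p(a))$, where $c$ is the unweighted mean of $\log(u/p)$. Then $p\cdot x=0$ and $f(p,x)=u$.

To see that the actor is not cumulative, fix an action $a$. Consider policies that give $a$ probability $t$ and spread the remaining mass uniformly. The input $d\,e_a$ preserves this form and raises $\log(t/(1-t))$ by $\eta't(1-t)d$, where $\eta'=\eta|\mathcal A|/(|\mathcal A|-1)$. If the new probability is $t'$, this step has regret $(1-t')d$ against $e_a$. The closed run $t=\frac14\to\frac13\to\frac14$ thus has

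$$\mathrm{Reg}_{e_a}=\frac{\log(3/2)}{\eta'}\Big(\frac23\cdot\frac{16}3-\frac34\cdot\frac92\Big)=\frac{13\log(3/2)}{72\,\eta'}>0 .$$

Its regret is also positive against an interior $u$ close to $e_a$, and repetition makes that regret unbounded. By the implication from (b) to (c), the actor is not cumulative.

**Clipped gradient.** Clipping multiplies $x$ by a positive number, so improvement is inherited from the projected actor. To steer, subdivide the segment until each input $(p_{i+1}-p_i)/\eta$ has span at most $1$.

Now steer from $e_a$ to another vertex $e_b$, and apply the input $Te_a$ with $T\ge1$. The new policy is $\frac\eta2e_a+(1-\frac\eta2)e_b$, so the last step has regret $T(1-\eta/2)$ against $e_a$. For large $T$ the run violates (2).

**Proof for Corollary 2.** By the optimality condition for a projection, $\mathrm{Proj}_\Delta(p+\eta x)=p$ only if $p$ is greedy for $x$. Hence (11) with $u=p$ gives strict improvement at every non-greedy $p$, and both actors are APIOs.

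For sufficiency, let $x_m\to x$, and let $G$ be the set of maximizers of $x$. There is nothing to prove if $G=\mathcal A$. Otherwise there is $c>0$ such that, for all large $m$,

$$\min_{a\in G}\eta x_m(a)-\max_{b\notin G}\eta x_m(b)\ge2c .$$

The projection has the form $p_{m+1}=(p_m+\eta x_m-\zeta\mathbf 1)^+$ for a scalar $\zeta$. If $\zeta\le\min_{a\in G}\eta x_m(a)-c$, every coordinate in $G$ rises by at least $c$. Otherwise every coordinate outside $G$ falls by at least $c$ or becomes zero. In both cases the mass outside $G$ falls by at least $c$ or vanishes. It is therefore zero for all large $m$, which proves sufficiency.

The clipped inputs converge to a positive multiple of $x$, so the same argument covers the clipped actor. The cycles follow from Theorem 2. ∎

**Proof for Corollary 1.** Apply (12) at each state with a deterministic optimal policy $u$. This gives the stated values of $C$, and Theorem 1 gives $\sum_m\|q^m-q^*\|<\infty$.

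For the projected actor, the preceding proof shows that $\Gamma^m=0$ for all large $m$, so $\pi^m$ is then optimal. For the natural gradient, let $a$ be optimal and $b$ suboptimal at $s$. Summability of the critic errors gives

$$\pi^m(s,b)\le\frac{\pi^m(s,b)}{\pi^m(s,a)}=\frac{\pi^0(s,b)}{\pi^0(s,a)}\exp\Big(\eta\sum_{j<m}\big(q^j(s,b)-q^j(s,a)\big)\Big)=O(e^{-\eta\xi m}),$$

so $\|\Gamma^m\|=O(e^{-\eta\xi m})$.

Finally, (4) gives $\|h^{m+1}\|\le\gamma\|h^m\|+\gamma\|\Gamma^{m+1}\|$. Unrolling this recursion, and using (5) together with $\|q^m-q^*\|\le\|h^m\|+\gamma^m\beta$, yields both rates. ∎
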